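\documentclass[reqno]{amsart}
\usepackage[marginratio=1:1]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}[definition]{Remark}
\theoremstyle{plain}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{hypothesis}{Hypothesis}
\newcommand{\T}{\mathbb T}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cP}{\mathcal P}
\newcommand{\cM}{\mathcal M_1}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Leb}{Leb}

\title[Noisy coupled maps on signed networks]{Dimension-free contraction and concentration for noisy coupled maps on signed networks with weak links}
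\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider $N$ circle maps with additive noise of positive $C^2$ density, coupled through a real matrix $A$. The operator norm of $A$ is bounded by an arbitrary constant, and its rows and columns have sufficiently small Euclidean norm. Its absolute row sums may be of order $\sqrt N$. We prove that the chain satisfies a dimension-free exponential gradient estimate, robustly under rare random resets, if and only if its self-consistent transfer operator contracts exponentially, robustly in the same sense. Contraction without robustness is shown to be insufficient. The gradient estimate gives an invariant class of sub-Gaussian measures, contraction of the transfer operator, an $L^2$ spectral gap and propagation of chaos uniformly in time. We verify the criterion for every stable mean-field system under an explicit spectral condition on a nearly balanced network, and for a class of Lebesgue-preserving maps at any coupling strength. For $C^2$ noise, this extends a theorem of Tenaglia and Tanzi on all-to-all coupling with strong noise.
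\end{abstract}

\maketitle

A large network of noisy units mixes at each fixed size $N$, but the rate given by Doeblin's argument is exponentially small in $N$. One would like to know when the true rate, and the concentration of the stationary state, are independent of $N$. For coupled maps this has to be decided from the dynamics, since in general the chain is not reversible and its invariant measure is unknown.

Tenaglia and Tanzi \cite{TT} gave a sufficient condition for the chain
\begin{equation}\label{chain}
X_i^{n+1}=f(X_i^n)+\sum_{j=1}^N A_{ij}\,h(X_i^n,X_j^n)+\omega_i^n \mod 1
\end{equation}
with $A_{ij}=1/N$. They assume that the noise density exceeds $c$ and that
\begin{equation}\label{kappa}
\kappa=(1-c)\bigl(\Lip(f)+\Lip_1(h)+\Lip_2(h)\bigr)<\sqrt3/2 .
\end{equation}
Their main theorem says that the transfer operator then preserves a class of sub-Gaussian measures and contracts the Dobrushin--Wasserstein distance. Uniform-in-time propagation of chaos follows; see also \cite{DR,V}. The proof adds up the absolute values of the influences between sites. It therefore sees neither the cancellations that make a strongly coupled system stable nor those between excitatory and inhibitory links.

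Both kinds of cancellation have been studied in other settings. For mean-field diffusions, Delarue and Tse \cite{DT} deduce uniform weak propagation of chaos from stability of the limit. Monmarch\'e \cite{M} proves an equivalence between particle log-Sobolev inequalities and nonlinear \L ojasiewicz inequalities for a class of mean-field systems. Lacker, Yeung and Zhou \cite{LYZ} obtain sharp estimates on marginals for nonnegative matrices with bounded row sums. For signed interactions, spectral conditions replace Dobrushin's in \cite{BB,EKZ,AJKPV}. Closest to our applications are the work of Bauerschmidt, Bodineau and Dagallier \cite{BBD}, which reaches the mean-field critical temperature on good expanders, and that of Mikulincer and Sohn \cite{MS}, which allows a negative spectral outlier. These spectral results concern reversible dynamics with an explicit Gibbs measure.

Our main result, Theorem \ref{main}, replaces \eqref{kappa} by a criterion that is necessary as well as sufficient for robust contraction. It applies to real matrices of bounded operator norm with weak links, by which we mean that rows and columns have small Euclidean norm. The operator norm need not be small, and the threshold for weak links does not depend on $N$. On such networks the chain contracts robustly exactly when a deterministic self-consistent operator does. Robustness matters here: a signed or unevenly weighted network can amplify the small error of the self-consistent approximation into an input of order one. Proposition \ref{counter} shows that this can destroy contraction.

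Theorems \ref{conc} and \ref{chaos} derive contraction, concentration and propagation of chaos. Theorem \ref{suff} checks the criterion in two cases. The first covers every stable mean-field system placed on a good expander of large fixed degree, or perturbed by weak disorder of Sherrington--Kirkpatrick type. The second has no restriction on the coupling strength or on the geometry.

We need $p\in C^2$, which \cite{TT} does not, so we do not recover their theorem for rough noise. Our estimates also carry a dimension-free prefactor, and for general $A$ they use an $\ell^2$ counterpart of the Dobrushin--Wasserstein distance. Remark \ref{forced} shows that signed networks force both a change of distance and, for the gradient estimate, some smoothness. For $A_{ij}=1/N$, Corollary \ref{mf} gives contraction in the original distance.

Commuting a gradient with a Markov operator is the idea of Bakry and \'Emery; see \cite{MWZ} for discrete intertwinings. The main new step here is Lemma \ref{key}. It shows that the discrete gradient intertwines the chain with the derivative of the self-consistent operator, up to an error that is small in $\ell^2$. The passage from contraction to concentration and to propagation of chaos follows \cite{DGW,TT}.

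Section \ref{results} contains the statements. Sections \ref{s2}--\ref{s4} prove Theorems \ref{main}, \ref{conc} and \ref{suff}. Section \ref{s5} treats propagation of chaos and the mean-field case, and Section \ref{s6} contains the counterexamples.

\section{Hypothesis and main results}\label{results}

Let $\T=\R/\mathbb Z$. The following is assumed throughout.

\begin{hypothesis}\label{hyp}
The map $f\colon\T\to\T$ is continuous. The function $h\colon\T^2\to\R$ is continuous, and Lipschitz in its first variable with constant $\Lip_1(h)$. The $\omega_i^n$ in \eqref{chain} are independent, with a common density $p\in C^2(\T)$ such that $p\ge c$ for some $c\in(0,1)$.
\end{hypothesis}

Write $|\cdot|$ for the Euclidean norm and $\|A\|$ for the operator norm. Let $\one=(1,\dots,1)$, $J=N^{-1}\one\one^{\mathsf T}$, and
\[
\eta(A)=\max_i\max\bigl(|Ae_i|,|A^{\mathsf T}e_i|\bigr).
\]
Thus $\eta(J)=N^{-1/2}$, and $\eta(A)=d^{-1/2}$ for the normalized adjacency matrix of a $d$-regular graph.

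Let $p_a$ be the measure with density $p(\cdot-a)$. Put
\[
a_i(u)=f(u_i)+\sum_jA_{ij}h(u_i,u_j),\qquad \Pi_u=\bigotimes_ip_{a_i(u)},\qquad Pg(u)=\int g\,d\Pi_u .
\]
The transfer operator is $\cP_A\mu=\int\Pi_u\,\mu(du)$. Observables $g\colon\T^N\to\R$ are continuous unless stated otherwise. Let $\nabla_jg(x)$ be the function $z\mapsto g(x_1,\dots,x_{j-1},z,x_{j+1},\dots,x_N)$, taken modulo constants. With $\osc=\max-\min$, set
\[
|\nabla g|^2(x)=\sum_j\bigl(\osc\nabla_jg(x)\bigr)^2,\qquad \|\nabla g\|_\infty=\max_x|\nabla g|(x).
\]

For a signed measure $w$ on $\T$, let $\|w\|$ be half its total variation and let $h_w(y)=\int h(y,z)\,w(dz)$. For an $N$-tuple $w=(w_i)$ of signed measures, let
\[
|w|^2=\sum_i\|w_i\|^2,\qquad F_i(w)=\sum_jA_{ij}h_{w_j}.
\]
The \emph{self-consistent transfer operator of the network} acts on $N$-tuples of probability measures $\nu\in\cM(\T)^N$ by
\[
\Phi(\nu)_i=\int p_{b_i^\nu(y)}\,\nu_i(dy),\qquad b_i^\nu=f+F_i(\nu).
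\]
It is the discrete-time form of the independent projection used in \cite{LYZ}. For $N=1$ and $A=1$ it is the self-consistent operator of \cite{TT}, which we denote by $\cP$. If $A\one=\one$, then $\Phi(q,\dots,q)=(\cP q,\dots,\cP q)$.

\begin{definition}
A \emph{perturbation of size $\eps$} is a deterministic sequence $(\eps_n,\zeta^n)_{n\ge0}$ with $\eps_n\in[0,\eps]$ and $\zeta^n\in\cM(\T)^N$. In the perturbed chain, the step from time $n$ to time $n+1$ is followed by a reset $R_n$: each site $i$ is independently resampled from $\zeta^n_i$ with probability $\eps_n$. Set
\[
P_{t,n}=PR_t\cdots PR_{n-1},\qquad \Phi_n=(1-\eps_n)\Phi+\eps_n\zeta^n .
\]
The matrix $A$ satisfies $\mathbf S(\eps,C,\theta)$ if, for all perturbations of size $\eps$ and all $n$, the map $\Phi_{n-1}\circ\dots\circ\Phi_0$ is $C\theta^n$-Lipschitz on $(\cM(\T)^N,|\cdot|)$. It satisfies $\mathbf G(\eps,C,\theta)$ if, for all perturbations of size $\eps$, all $n$ and all $g$,
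\[
|\nabla P_{0,n}g|^2\le C^2\theta^{2n}\,P_{0,n}|\nabla g|^2\qquad\text{on }\T^N .
\]
\end{definition}

Both properties include the unperturbed system, and for $\eps=0$ they concern only that system.

\begin{theorem}\label{main}
Fix $K,C_0\ge1$, $0\le\eps<\eps_0<1$ and $1-c\le\theta_0<\theta<1$. There exist $\eta_0>0$ and $C_1\ge1$ such that, for every $N$ and every real $N\times N$ matrix with $\|A\|\le K$ and $\eta(A)\le\eta_0$,
\[
\mathbf S(\eps_0,C_0,\theta_0)\Longrightarrow\mathbf G(\eps,C_1,\theta)
\qquad\text{and}\qquad
\mathbf G(\eps_0,C_0,\theta_0)\Longrightarrow\mathbf S(\eps,C_1,\theta).
\]
\end{theorem}

\begin{definition}
A measure $\mu\in\cM(\T^N)$ is \emph{$s$-sub-Gaussian} if $\log\E_\mu e^{g-\E_\mu g}\le s\|\nabla g\|_\infty^2$ for all $g$. We also set
\[
W(\mu,\mu')=\sup\bigl\{\E_\mu g-\E_{\mu'}g:\ \|\nabla g\|_\infty\le N^{-1/2}\bigr\}.
\]
\end{definition}

Since $\|\nabla g\|_\infty^2\le\frac14\sum_i\Lip_i(g)^2$, this notion implies that of \cite{TT}, up to the value of the constant.

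\begin{theorem}\label{conc}
Suppose that $\|A\|\le K$ and that $\mathbf G(0,C_1,\theta)$ holds with $\theta<1$. Let $\rho_A$ be the unique fixed point of $\cP_A$. The following hold with $C$ depending only on $f,h,p,K,C_1,\theta$.
\begin{enumerate}
\item For all $\mu,\mu'$ and $n$, $\;W(\cP_A^n\mu,\cP_A^n\mu')\le C_1\theta^nW(\mu,\mu')$.
\item For each $s\ge1/8$, $\cP_A$ preserves a class that contains all $s$-sub-Gaussian measures and consists of $Cs$-sub-Gaussian measures. The measure $\rho_A$ is $C$-sub-Gaussian.
\item For all $g$, $\mu$ and $n$,
\begin{gather*}
\Var_{\rho_A}(g)\le C\,\E_{\rho_A}|\nabla g|^2,\qquad \Var_{\rho_A}(P^ng)\le C\theta^{2n}\Var_{\rho_A}(g),\\
\|\cP_A^n\mu-\rho_A\|_{TV}\le C\sqrt N\,\theta^n .
\end{gather*}
The second inequality holds for all $g\in L^2(\rho_A)$.
\end{enumerate}
\end{theorem}

We call $\cP$ \emph{stable} if $\|\cP^nq-\cP^nq'\|\le C_*\theta_*^n\|q-q'\|$ for some $C_*$, some $\theta_*<1$, all $n$ and all $q,q'\in\cM(\T)$. Define
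\[
\ell=\frac12\int|p'|,\qquad H=\max_y\osc h(y,\cdot)+\frac{\Lip_1(h)}{\sqrt3}.
\]
Condition \eqref{kappa} implies stability. Indeed, $\cP$ then contracts the Wasserstein distance $W_1^1$ by the factor $\kappa$ \cite[Theorem 1.3]{TT}, while $W^1_1(q,q')\le\|q-q'\|$ and $\|\cP q-\cP q'\|\le\ell\kappa(1-c)^{-1}W_1^1(q,q')$.

\begin{theorem}\label{suff}
In each case below there are $\eps_0\in(0,1)$, $C_0\ge1$ and $\theta_0\in[1-c,1)$, independent of $N$ and $A$, for which $\mathbf S(\eps_0,C_0,\theta_0)$ holds.
\begin{itemize}
\item[(a)] $\cP$ is stable, $\lambda\ge0$ is a fixed number with
\begin{equation}\label{gamma}
\gamma:=1-c+\ell H\lambda<1,
\end{equation}
and $A$ satisfies $\|A-J\|\le\lambda$ and $|A\one-\one|,\,|A^{\mathsf T}\one-\one|\le\eps_0\sqrt N$.
\item[(b)] $f$ preserves Lebesgue measure, $h(y,z)$ depends only on $z$, and $\|A\|\le K$ for an arbitrary fixed $K$.
\end{itemize}
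Consequently, in both cases there is $\eta_0>0$ such that Theorem \ref{conc} applies, with uniform constants, whenever $\eta(A)\le\eta_0$.
\end{theorem}

Case (a) includes all $d$-regular graphs, directed or not, with normalized second singular value at most $\lambda$ and $d\ge\eta_0^{-2}$. For large $N$ it also includes a ball of fixed radius around $J$ in operator norm. For small fixed $\beta$ and independent standard Gaussians $g_{ij}$, this ball contains the matrix $A_{ij}=1/N+\beta g_{ij}/\sqrt N$ with probability tending to one. Case (b) includes $f(x)=kx$ for every integer $k\ne0$, with $c$ arbitrarily small and $h$ arbitrarily large.

For $\nu\in\cM(\T)^N$, write $\nu^\otimes=\bigotimes_i\nu_i$.

\begin{theorem}\label{chaos}
Under the assumptions of Theorem \ref{conc}, put $r(A)=(N^{-1}\sum_{i,j}A_{ij}^2)^{1/2}$. For all $\mu$, $\nu$ and $n$,
\[
W\bigl(\cP_A^n\mu,(\Phi^n\nu)^\otimes\bigr)\le C_1\theta^nW(\mu,\nu^\otimes)+C\,r(A).
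\]
In particular, $W(\rho_A,\nu^\otimes)\le C\,r(A)$ if $\Phi\nu=\nu$.
\end{theorem}

The error is of order $N^{-1/2}$ for $A=J$ and $d^{-1/2}$ on a $d$-regular graph. Recall that the Dobrushin--Wasserstein distance $W^1_N$ is dual to the seminorm $\sum_i\Lip_i(g)$.

\begin{corollary}\label{mf}
Let $A=J$, let $f$ and $h$ be Lipschitz, and let $\cP$ be stable. There are $C$ and $\theta<1$ such that, for every $N$, the measure $\rho_J$ is $C$-sub-Gaussian and
\[
W_N^1(\cP_J^n\mu,\cP_J^n\mu')\le C\theta^nW_N^1(\mu,\mu')\qquad\text{for all }\mu,\mu',n .
\]
\end{corollary}

Finally, the resets cannot be removed from Theorem \ref{main}.

\begin{proposition}\label{counter}
There are $f,h,p$ satisfying Hypothesis \ref{hyp} with $c=1/2$, and a constant $C_0$, with the following property. For every $\eta\in(0,1]$ there is a sequence of matrices with $\|A\|\le3$ and $\eta(A)\le\eta$ that all satisfy $\mathbf S(0,C_0,1/2)$, while no $C$ and $\theta<1$ make $\mathbf G(0,C,\theta)$ true along the sequence.
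\end{proposition}

\section{Proof of Theorem \ref{main}}\label{s2}

Let $\|A\|\le K$ and $\eta=\eta(A)$, so that $\eta\le K$. Constants $C$ depend only on $f,h,p,K$ and the fixed parameters of the statement being proved. Constants $C_T$ may also depend on a time horizon $T$. Neither depends on $N$, $A$ or the perturbation.

We use two standard facts about a product measure $\Pi$:
\begin{equation}\label{prod}
\Var_\Pi(g)\le\tfrac14\E_\Pi|\nabla g|^2,\qquad \log\E_\Pi e^{g-\E_\Pi g}\le\tfrac18\|\nabla g\|_\infty^2 .
\end{equation}
The first is the Efron--Stein inequality. The second follows by Herbst's argument from $\operatorname{Ent}_\Pi(e^{tg})\le\frac{t^2}8\E_\Pi[|\nabla g|^2e^{tg}]$, which combines subadditivity of entropy with Hoeffding's lemma. See \cite[Chapters 3 and 6]{BLM}.

Let $E=C(\T)/\R$ with the norm $\osc$, and give $E^N$ the norm $|v|=(\sum_i(\osc v_i)^2)^{1/2}$. Then $\nabla g(x)\in E^N$. The dual of $E^N$ consists of the $N$-tuples $w$ of measures of mass zero, with the norm $|w|$ and the pairing $w(v)=\sum_iw_i(v_i)$.

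\begin{lemma}\label{schur}
For every real matrix $B$ and every $w\in(E^N)^*$,
\[
\Bigl(\sum_i\Bigl\|\sum_jB_{ij}h_{w_j}\Bigr\|_\infty^2\Bigr)^{1/2}\le H\|B\|\,|w| .
\]
Dually, for signed measures $\sigma_i$ of any mass, the vector $\bigl(\sum_iB_{ij}\int h(y,\cdot)\,\sigma_i(dy)\bigr)_j$ has norm at most $2H\|B\|\,|\sigma|$ in $E^N$.
\end{lemma}

\begin{proof}
For Lipschitz $\varphi$, the function $\varphi-\int\varphi$ is the convolution of $\varphi'$ with the periodic function equal to $\frac12-y$ on $(0,1)$. Hence
\begin{equation}\label{sob}
\|\varphi\|_\infty\le\Bigl|\int\varphi\Bigr|+12^{-1/2}\|\varphi'\|_{L^2}.
\end{equation}
Both terms on the right are Hilbert seminorms, and $B$ acts on $N$-tuples of vectors of a Hilbert space with norm $\|B\|$. Moreover, $|\int h_{w_j}|\le\max_y\osc h(y,\cdot)\,\|w_j\|$ and $\|h_{w_j}'\|_{L^2}\le2\Lip_1(h)\|w_j\|$. Minkowski's inequality gives the first claim. Pairing with $w$ gives the second.
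\end{proof}

Let $s_a=\partial_ap_a$, a measure of mass zero with $\|s_a\|=\ell$. Then $\|p_a-p_b\|\le\ell|a-b|$ and $\|s_a-s_b\|\le C|a-b|$. Let $Q_i^\nu$ be the Markov kernel $y\mapsto p_{b_i^\nu(y)}$. Since $p\ge c$, it contracts measures of mass zero by the factor $1-c$.

The formula for $\Phi$ defines a $C^1$ map on $N$-tuples of signed measures of mass one. Its derivative at $\nu$ is $w\mapsto wM(\nu)$, where
\begin{equation}\label{wM}
(wM(\nu))_i=w_iQ_i^\nu+\int F_i(w)(y)\,s_{b_i^\nu(y)}\,\nu_i(dy).
\end{equation}
This is the adjoint of the operator on $E^N$ given by
\begin{equation}\label{Mv}
(M(\nu)v)_j=Q_j^\nu v_j+\sum_iA_{ij}\int s_{b_i^\nu(y)}(v_i)\,h(y,\cdot)\,\nu_i(dy).
\end{equation}
By Lemma \ref{schur}, $\|M(\nu)\|\le1-c+\ell HK$ on $\cM(\T)^N$.

Given a perturbation, let $\pi_n=\prod_{t<n}(1-\eps_t)$. The Lipschitz constant of $\Phi_{n-1}\circ\dots\circ\Phi_0$ on $\cM(\T)^N$ equals
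\begin{equation}\label{lip}
\sup\ \pi_n\|M(\nu^0)\cdots M(\nu^{n-1})\|,
\end{equation}
where the supremum runs over the orbits $\nu^{t+1}=\Phi_t(\nu^t)$ in $\cM(\T)^N$. One inequality follows from convexity. For the other, fix $w$ and move each $\nu^0_i$ slightly towards the normalized variation measure of $w_i$. Then $w$ is an admissible direction of differentiation, and we conclude by continuity of the derivative.

We identify $u\in\T^N$ with $(\delta_{u_1},\dots,\delta_{u_N})$. This defines $b_i^u$, $Q_i^u$ and $M(u)$, and $a_i(u)=b_i^u(u_i)$.

The next lemma combines the Hoeffding decomposition with the tensor argument behind Schur's product theorem.

\begin{lemma}\label{fock}
Let $\Pi=\bigotimes_iq_i$, and let $\xi_{ij}\in L^2(q_i)$ have mean zero. Suppose that
\[
\sum_i\Bigl\|\sum_jt_j\xi_{ij}\Bigr\|_{L^2}^2\le\Lambda^2|t|^2\quad(t\in\R^N),\qquad \max_j\sum_i\|\xi_{ij}\|_{L^2}^2\le\sigma^2 .
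\]
Put $Z_j^{(r)}=\sum_{|I|=r}\prod_{i\in I}\xi_{ij}(x_i)$. Then, for $k=1,2$,
\[
\sum_j\Bigl(\E_\Pi\Bigl[g\sum_{r\ge k}Z_j^{(r)}\Bigr]\Bigr)^2\le\Lambda^2\sigma^{2(k-1)}e^{\sigma^2}\Var_\Pi(g).
\]
\end{lemma}

\begin{proof}
Let $\xi_j=(\xi_{ij})_i\in\bigoplus_iL^2(q_i)$. Products indexed by different sets $I$ are orthogonal. Therefore, for $r\ge1$,
\[
r!\,\Bigl\|\sum_jt_jZ_j^{(r)}\Bigr\|_{L^2}^2\le\Bigl\|\sum_jt_j\xi_j^{\otimes r}\Bigr\|^2\le\Lambda^2\Bigl\|\sum_jt_j\,e_j\otimes\xi_j^{\otimes(r-1)}\Bigr\|^2\le\Lambda^2\sigma^{2(r-1)}|t|^2 .
\]
The first inequality keeps only the components of the tensor with distinct indices. The second applies the map $e_j\mapsto\xi_j$, of norm at most $\Lambda$, to the first factor. Sum over $r\ge k$ by orthogonality, pair with $g-\E_\Pi g$, and take the supremum over $|t|=1$.
\end{proof}

\begin{lemma}\label{key}
For all $g$ and $u$,
\begin{align}
\bigl|\nabla Pg(u)-M(u)\,\E_{\Pi_u}[\nabla g]\bigr|&\le C\eta\,\bigl(P|\nabla g|^2(u)\bigr)^{1/2},\label{inter}\\
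|\nabla Pg|^2(u)&\le C\Var_{\Pi_u}(g).\label{reverse}
\end{align}
\end{lemma}

\begin{proof}
Write $a_i=a_i(u)$ and $v=\E_{\Pi_u}[\nabla g]$. For $\varphi\in E$ we have $\osc\varphi\le2\max_z|\varphi(z)-\varphi(u_j)|$. So it suffices to fix arbitrary points $z_1,\dots,z_N$ and to bound, in $\ell^2$ over $j$, the increment of the $j$-th component between $u_j$ and $z_j$.

Let $u^j$ be $u$ with $u_j$ replaced by $z_j$. For all $i,j$, including $i=j$, put
\[
\alpha_{ij}=A_{ij}\bigl(h(u_i,z_j)-h(u_i,u_j)\bigr),\qquad \xi_{ij}=\frac{dp_{a_i+\alpha_{ij}}}{dp_{a_i}}-1,\qquad Z_j=\prod_i(1+\xi_{ij}).
\]
The increment of $(M(u)v)_j$ is
\begin{equation}\label{target}
(p_{b_j^u(z_j)}-p_{a_j})(v_j)+\sum_i\alpha_{ij}s_{a_i}(v_i).
\end{equation}
The increment of $\nabla_jPg(u)$ is $I_j+I_j'$, where
\[
I_j=Pg(u^j)-\E_{\Pi_u}[gZ_j],\qquad I_j'=\E_{\Pi_u}[g(Z_j-1)].
\]

\textbf{Step 1: the likelihood ratios.}
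Lemma \ref{schur} with $w_j=t_j(\delta_{z_j}-\delta_{u_j})$ shows that $\|(\alpha_{ij})\|\le HK$. The nonnegative matrix $(\alpha_{ij}^2)$ has row and column sums at most $C\eta^2$, hence norm at most $C\eta^2$. Since $p\in C^2$ and $p\ge c$,
\[
\xi_{ij}=-\alpha_{ij}\,\frac{p'}{p}(\cdot-a_i)+O(\alpha_{ij}^2)
\]
uniformly. Thus Lemma \ref{fock} applies with $\Lambda\le C$ and $\sigma\le C\eta$. Also $\|Z_j-1\|_{L^2(\Pi_u)}^2\le e^{\sigma^2}-1\le C\eta^2$.

\textbf{Step 2: the effect of site $j$ on itself.}
For $i\ne j$ we have $a_i(u^j)=a_i+\alpha_{ij}$. So the product measures $\Pi_{u^j}$ and $Z_j\Pi_u$ differ only in the $j$-th factor, and
\[
I_j=\E_{\Pi_u}\bigl[m_j(\nabla_jg)\,Z_j\bigr],\qquad m_j=p_{a_j(u^j)}-p_{a_j+\alpha_{jj}} .
\]
Here $\|m_j\|\le1$, and $m_j$ is within $C|A_{jj}|\le C\eta$ of $p_{b_j^u(z_j)}-p_{a_j}$. By Cauchy--Schwarz, $I_j$ differs from the first term of \eqref{target} by at most $C\eta\,(\E_{\Pi_u}(\osc\nabla_jg)^2)^{1/2}$.

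\textbf{Step 3: the effect on the other sites.}
We have $Z_j-1=\sum_{r\ge1}Z_j^{(r)}$, and
\[
\E_{\Pi_u}[gZ_j^{(1)}]=\sum_i(p_{a_i+\alpha_{ij}}-p_{a_i})(v_i)=\sum_i\alpha_{ij}s_{a_i}(v_i)+O\Bigl(\sum_i\alpha_{ij}^2\osc v_i\Bigr).
\]
The error has $\ell^2$ norm at most $C\eta^2|v|$, and $|v|^2\le P|\nabla g|^2(u)$. By Lemma \ref{fock} with $k=2$ and \eqref{prod}, the terms with $r\ge2$ have $\ell^2$ norm at most $C\eta(P|\nabla g|^2(u))^{1/2}$. This proves \eqref{inter}.

For \eqref{reverse}, replace each $\xi_{jj}$ by the bounded function $dp_{a_j(u^j)}/dp_{a_j}-1$. Then $Z_j\Pi_u=\Pi_{u^j}$, and still $\Lambda,\sigma\le C$. Apply Lemma \ref{fock} with $k=1$.
\end{proof}

Resets satisfy the exact relation $\nabla R_ng=(1-\eps_n)R_n\nabla g$. With \eqref{inter} and Jensen's inequality, this gives
\begin{equation}\label{crude}
|\nabla P_{t,n}g|^2\le C^{n-t}P_{t,n}|\nabla g|^2 .
\end{equation}
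Let $X$ be a perturbed chain. For a deterministic $w\in(E^N)^*$ with $|w|=1$, put
\[
w^n=wM(X^0)\cdots M(X^{n-1}).
\]
Apply \eqref{inter} successively to the functions $R_tP_{t+1,T}\,g$ at the points $X^t$, for $t=0,\dots,T-1$. Bounding the $T$ errors by \eqref{crude}, we obtain
\begin{equation}\label{iter}
\Bigl|w\bigl(\nabla P_{0,T}g(x)\bigr)-\pi_T\,\E_x\bigl[w^T(\nabla g(X^T))\bigr]\Bigr|\le C_T\eta\,\bigl(P_{0,T}|\nabla g|^2(x)\bigr)^{1/2}.
\end{equation}

It remains to compare $w^T$ with a deterministic product. In the next three lemmas $X^0$ has a product law, and $\nu_i^n$ denotes the \emph{actual} law of $X_i^n$.

\begin{lemma}\label{fluct}
Let $k_j\in C(\T^2)$ satisfy $\|k_j\|_\infty\le\beta_j$ and $\Lip_1(k_j)\le\beta_j$. For $n\le T$,
\[
\E\Bigl\|\sum_j\bigl(k_j(\cdot,X_j^n)-\E k_j(\cdot,X_j^n)\bigr)\Bigr\|_\infty^2\le C_T\sum_j\beta_j^2 .
\]
In particular,
\begin{equation}\label{field}
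\E\|b_i^{X^n}-b_i^{\nu^n}\|_\infty^2\le C_T\sum_jA_{ij}^2\le C_T\eta^2\qquad\text{for every }i.
\end{equation}
\end{lemma}

\begin{proof}
The initial law and all transition probabilities are product measures. The martingale decomposition of the variance, \eqref{prod} and \eqref{crude} give
\[
\Var g(X^n)\le\tfrac14\sum_{t=0}^n\|\nabla P_{t,n}g\|_\infty^2\le C_T\|\nabla g\|_\infty^2 .
\]
Apply this to $g=\sum_j\int k_j(y,x_j)\,dy$ and to $g=\sum_j(k_j(y+r,x_j)-k_j(y,x_j))/r$. In both cases $\|\nabla g\|_\infty^2\le4\sum_j\beta_j^2$. Integrate the second bound over $y$, let $r\to0$ using Fatou's lemma, and use \eqref{sob}.
\end{proof}

\begin{lemma}\label{match}
There is $\tau=C_T\eta$ with the following property, provided $\tau<1$. Given a perturbation, define $\eps'_n$ by $1-\eps_n'=(1-\tau)(1-\eps_n)$. Up to time $T$:
\begin{itemize}
\item[(i)] the marginals of the perturbed chain form an orbit of $\Phi$ under some perturbation with probabilities $\eps_n'$;
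\item[(ii)] every orbit of the perturbed operators $\Phi_n$ is the sequence of marginals of a chain, with product initial law, under some perturbation with probabilities $\eps_n'$.
\end{itemize}
\end{lemma}

\begin{proof}
Just before the reset $R_n$, site $i$ has law $\mu_i^n=\E\,p_{b_i^{X^n}(X_i^n)}$, whereas $\Phi(\nu^n)_i=\E\,p_{b_i^{\nu^n}(X_i^n)}$. By \eqref{field}, their densities differ everywhere by at most $c\tau$, for a suitable $\tau=C_T\eta$ that does not depend on the perturbation. Both densities are at least $c$, so each is at least $1-\tau$ times the other. Hence there are $\chi,\chi'\in\cM(\T)^N$ with
\[
\mu^n=(1-\tau)\Phi(\nu^n)+\tau\chi,\qquad \Phi(\nu^n)=(1-\tau)\mu^n+\tau\chi' .
\]
Inserting the first identity into $\nu^{n+1}=(1-\eps_n)\mu^n+\eps_n\zeta^n$ proves (i).

For (ii), suppose that the chain has been constructed up to time $n$ with the required marginals. The second identity writes $\Phi_n(\nu^n)$ as $(1-\eps_n')\mu^n+\eps_n'\zeta'$ for some $\zeta'\in\cM(\T)^N$. Use $(\eps_n',\zeta')$ as the next reset.
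\end{proof}

\begin{lemma}\label{tangent}
Let $\bar w^n=wM(\nu^0)\cdots M(\nu^{n-1})$. For $n\le T$,
\begin{align}
|\E w^n-\bar w^n|&\le C_T\eta,\label{mean}\\
(\E|w^n|^2)^{1/2}&\le(1-c)^n+\ell HK\sum_{t<n}(1-c)^{n-1-t}|\bar w^t|+C_T\eta .\label{second}
\end{align}
\end{lemma}

\begin{proof}
Define $\tilde w^0=w$ and
\[
\tilde w_i^{n+1}=\tilde w_i^nQ_i^{\nu^n}+F_i(\bar w^n)(X_i^n)\,s_{b_i^{\nu^n}(X_i^n)} .
\]
Since $X_i^n$ has law $\nu_i^n$, comparison with \eqref{wM} gives $\E\tilde w^n=\bar w^n$. There is also the deterministic bound
\[
\|\tilde w_i^n\|\le\beta_i^n:=(1-c)^n\|w_i\|+\ell\sum_{t<n}(1-c)^{n-1-t}\|F_i(\bar w^t)\|_\infty .
\]
By Lemma \ref{schur}, $|\beta^n|$ is at most the sum of the first two terms in \eqref{second}. It therefore suffices to prove $\E|w^n-\tilde w^n|^2\le C_T\eta^2$.

We have $w^{n+1}-\tilde w^{n+1}=(w^n-\tilde w^n)M(X^n)+\Delta^n$, where $\Delta^n=\tilde w^nM(X^n)-\tilde w^{n+1}$. By \eqref{wM},
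\[
\|\Delta_i^n\|\le C\bigl(\beta_i^n+\|F_i(\bar w^n)\|_\infty\bigr)\|b_i^{X^n}-b_i^{\nu^n}\|_\infty+\ell\,\|F_i(\tilde w^n-\bar w^n)\|_\infty .
\]
The weights in the first term are deterministic and have $\ell^2$ norm at most $C_T$. By \eqref{field}, this term contributes at most $C_T\eta^2$ to $\E|\Delta^n|^2$.

For the second term, write $\tilde w_j^n-\bar w_j^n=\sum_{t<n}\bigl(\psi_j^t(X_j^t)-\E\psi_j^t(X_j^t)\bigr)$, where
\[
\psi_j^t(x)=F_j(\bar w^t)(x)\,s_{b_j^{\nu^t}(x)}\,Q_j^{\nu^{t+1}}\cdots Q_j^{\nu^{n-1}} .
\]
For each $i$ and $t$, apply Lemma \ref{fluct} to $k_j(y,x)=A_{ij}h_{\psi_j^t(x)}(y)$. This gives
\[
\sum_i\E\|F_i(\tilde w^n-\bar w^n)\|_\infty^2\le C_T\sum_{t<n}\sum_{i,j}A_{ij}^2\|F_j(\bar w^t)\|_\infty^2\le C_T\eta^2 .
\]
Thus $\E|\Delta^n|^2\le C_T\eta^2$, and induction on $n$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Both estimates are submultiplicative in time, their one-step constants are bounded, and a time shift of a perturbation is a perturbation. So it suffices to find one $T$ at which the conclusion holds with constant $\theta^T$ for all perturbations of size $\eps$. We choose $T$ first and $\eta_0$ afterwards. In particular, we may assume that $\eps+\tau\le\eps_0$ and $(1-\tau)^T\ge\frac12$ in Lemma \ref{match}. The perturbations produced there then have size $\eps_0$, and their factors $\pi_n'$ satisfy $\pi_n'\ge\pi_n/2$ for $n\le T$.

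\textbf{Step 1: from $\mathbf S$ to $\mathbf G$.}
Take a perturbation of size $\eps$ and a product initial law. Lemma \ref{match}(i) and \eqref{lip} give $\pi_t|\bar w^t|\le2C_0\theta_0^t$ for $t\le T$. Since $\pi_n$ is nonincreasing and $1-c\le\theta_0$, \eqref{second} yields
\begin{equation}\label{annealed}
\pi_n(\E|w^n|^2)^{1/2}\le C(n+1)\theta_0^n+C_T\eta,\qquad n\le T .
\end{equation}
Start the chain at $x$, insert this bound into \eqref{iter} by Cauchy--Schwarz, and take the supremum over $w$. We get
\[
|\nabla P_{0,T}g|\le\bigl(C(T+1)\theta_0^T+C_T\eta\bigr)\bigl(P_{0,T}|\nabla g|^2\bigr)^{1/2}.
\]
The constant is at most $\theta^T$ for large $T$ and then small $\eta_0$.

\textbf{Step 2: from $\mathbf G$ to $\mathbf S$.}
Take an orbit $(\nu^n)$ for a perturbation of size $\eps$, and the chain given by Lemma \ref{match}(ii). For $v\in E^N$ with $|v|=1$, let $g(x)=\sum_iv_i(x_i)$, so that $\nabla g\equiv v$. Integrate \eqref{iter} against the initial law, and use \eqref{mean} and $\mathbf G(\eps_0,C_0,\theta_0)$. This gives $\pi_T'\,\bar w^T(v)\le C_0\theta_0^T+C_T\eta$. Taking the supremum over $v$ and $w$,
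\[
\pi_T\|M(\nu^0)\cdots M(\nu^{T-1})\|\le2C_0\theta_0^T+C_T\eta\le\theta^T
\]
for large $T$ and then small $\eta_0$. We conclude by \eqref{lip}.
\end{proof}

\section{Proof of Theorem \ref{conc}}\label{s3}

The density of $\Pi_u$ is at least $c^N$. By Doeblin's theorem, $\rho_A$ exists, is unique, and attracts all initial laws uniformly in total variation for each fixed $N$. We also record that
\begin{equation}\label{interp}
|\E_{\nu^\otimes}g-\E_{\nu'^\otimes}g|\le\|\nabla g\|_\infty\,|\nu-\nu'| .
\end{equation}
Indeed, along the segment from $\nu'$ to $\nu$, the derivative of the expectation is an average of $(\nu-\nu')(\nabla g(x))$. For Dirac masses, \eqref{interp} gives $\osc g\le\sqrt N\|\nabla g\|_\infty$.

\textbf{Step 1: contraction.}
By assumption, $\|\nabla P^ng\|_\infty\le C_1\theta^n\|\nabla g\|_\infty$. Item (1) follows by duality.

\textbf{Step 2: the invariant class.}
Put $V(g)=\sum_{n\ge0}\|\nabla P^ng\|_\infty^2$. Then
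\[
\|\nabla g\|_\infty^2\le V(g)\le\frac{C_1^2}{1-\theta^2}\|\nabla g\|_\infty^2 .
\]
Let $\mathcal G_s$ consist of the $\mu$ with $\log\E_\mu e^{g-\E_\mu g}\le sV(g)$ for all $g$. It has the two inclusions claimed in item (2). If $\mu\in\mathcal G_s$ and $s\ge1/8$, then \eqref{prod}, applied to each $\Pi_u$, gives
\[
\log\E_{\cP_A\mu}e^{g-\E_{\cP_A\mu}g}\le\tfrac18\|\nabla g\|_\infty^2+sV(Pg)\le sV(g).
\]
So $\mathcal G_s$ is invariant. It is weakly closed and contains the Dirac masses, hence it contains $\rho_A$.

\textbf{Step 3: variance and mixing.}
By stationarity, \eqref{prod} and $\mathbf G(0,C_1,\theta)$,
\[
\Var_{\rho_A}(g)=\sum_{n\ge0}\int\Var_{\Pi_u}(P^ng)\,\rho_A(du)\le\frac14\sum_{n\ge0}\E_{\rho_A}|\nabla P^ng|^2\le C\,\E_{\rho_A}|\nabla g|^2 .
\]
Apply this to $P^ng$ with $n\ge1$, and use $\mathbf G(0,C_1,\theta)$ and \eqref{reverse}:
\[
\Var_{\rho_A}(P^ng)\le C\theta^{2n}\,\E_{\rho_A}|\nabla Pg|^2\le C\theta^{2n}\int\Var_{\Pi_u}(g)\,\rho_A(du)\le C\theta^{2n}\Var_{\rho_A}(g).
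\]
This extends to $L^2(\rho_A)$ by density. Finally, if $\osc g\le1$, then $\|\nabla Pg\|_\infty\le C$ by \eqref{reverse}. Hence $\osc P^ng\le C\sqrt N\theta^n$, which gives the bound in total variation. \qed

\section{Proof of Theorem \ref{suff}}\label{s4}

Let $(\nu^n)$ be an orbit of $\Phi$ under a perturbation of size $\eps_0$, and write $M_n=M(\nu^n)$. By \eqref{lip}, it suffices to show that $\|M_0\cdots M_{n-1}\|\le C_0\theta_0^n$. We may always increase $\theta_0$ so that $\theta_0\ge1-c$. The constants $C$ below do not depend on $\eps_0$.

Steps 1--3 treat case (a). Let $B=A-J$, let $\rho$ be the fixed point of $\cP$ given by Banach's theorem, and fix $\vartheta\in(\max(\gamma,\theta_*),1)$.

\textbf{Step 1: the sites approach $\rho$ in mean square.}
Let $\bar\nu^n=N^{-1}\sum_i\nu_i^n$. Define $q^0=\bar\nu^0$ and
\[
q^{n+1}=\int p_{f(y)+h_{\bar\nu^n}(y)}\,q^n(dy),\qquad d_n=N^{-1/2}|\nu^n-(q^n,\dots,q^n)| .
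\]
We have
\[
F_i(\nu^n)-h_{\bar\nu^n}=\sum_jB_{ij}h_{\nu_j^n-q^n}+(B\one)_i\,h_{q^n}.
\]
Lemma \ref{schur} therefore gives $d_{n+1}\le(1-c)d_n+\ell H\lambda d_n+C\eps_0$, and so $d_n\le\gamma^n+C\eps_0$.

Since $\|\bar\nu^n-q^n\|\le d_n$, we also have $\|q^{n+1}-\cP q^n\|\le Cd_n$. By stability,
\[
\|q^n-\rho\|\le C_*\theta_*^n+C\sum_{t<n}\theta_*^{n-1-t}d_t .
\]
Consequently,
\begin{equation}\label{close}
N^{-1/2}|\nu^n-(\rho,\dots,\rho)|\le C(\vartheta^n+\eps_0).
\end{equation}

\textbf{Step 2: the mean-field direction.}
Let $L\colon E\to E$ be the operator \eqref{Mv} for $N=1$, $A=1$ and $\nu=\rho$. By stability and \eqref{lip}, $\|L^t\|\le C_*\theta_*^t$. Let $\iota\colon E\to E^N$ be the isometry $\iota\varphi=N^{-1/2}(\varphi,\dots,\varphi)$. We claim that
\begin{equation}\label{diag}
\|M_n\iota-\iota L\|\le C(\vartheta^n+\eps_0).
\end{equation}

Put $b=f+h_\rho$. By \eqref{close}, Lemma \ref{schur} and the bound on $A\one-\one$, the root mean square over $i$ of $\|b_i^{\nu^n}-b\|_\infty$ is at most $C(\vartheta^n+\eps_0)$. This controls the first term of \eqref{Mv}.

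In the second term, replace each measure $s_{b_i^{\nu^n}(y)}(\varphi)\,\nu_i^n(dy)$ by $s_{b(y)}(\varphi)\,\rho(dy)$. The difference has norm at most $C(\|b_i^{\nu^n}-b\|_\infty+\|\nu_i^n-\rho\|)\osc\varphi$, so the dual form of Lemma \ref{schur} bounds the error as required. Finally, replace $\sum_iA_{ij}$ by $1$, which costs $CN^{-1/2}|A^{\mathsf T}\one-\one|\le C\eps_0$. This proves \eqref{diag}.

\textbf{Step 3: all directions.}
Split the explicit factor $A_{ij}$ in \eqref{Mv} as $B_{ij}+1/N$. The part with $1/N$ has equal components, so $M_n=D_n+\iota Y_n$. By Lemma \ref{schur}, $\|D_n\|\le\gamma$ and $\|Y_n\|\le\ell H$. Telescoping gives
\[
M_n\cdots M_{n+k-1}=D_n\cdots D_{n+k-1}+\sum_{t=0}^{k-1}(M_n\cdots M_{n+t-1}\iota)\,Y_{n+t}\,D_{n+t+1}\cdots D_{n+k-1}.
\]
By \eqref{diag}, the bracket is within $C_k(\vartheta^n+\eps_0)$ of $\iota L^t$. Hence
\[
\|M_n\cdots M_{n+k-1}\|\le C\vartheta^k+C_k(\vartheta^n+\eps_0).
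\]
Choose $k$, and then $n_0$ and $\eps_0$, so that the right side is at most $1/2$ for all $n\ge n_0$. Since the $M_n$ are uniformly bounded, case (a) follows.

\textbf{Step 4: case (b).}
Now each $F_i$ is a constant function, so every $Q_i^\nu$ preserves Lebesgue measure. Hence $\|\nu_i^n-\Leb\|\le(1-c)^n+\eps_0/c$. Moreover, $\int s_{b_i^\nu(y)}\,dy=\int s_a\,da=0$, so
\[
\Bigl\|\int s_{b_i^\nu(y)}\,\nu_i(dy)\Bigr\|\le2\ell\,\|\nu_i-\Leb\| .
\]
By \eqref{wM} and Lemma \ref{schur},
\[
\|M_n\|\le1-c+2\ell HK\bigl((1-c)^n+\eps_0/c\bigr).
\]
If $4\ell HK\eps_0\le c^2$, the product of the first $n$ of these bounds is at most $C_0(1-c/2)^n$.

The last assertion of the theorem follows from Theorem \ref{main} with $\eps=0$. \qed

\section{Propagation of chaos and the mean-field case}\label{s5}

\begin{proof}[Proof of Theorem \ref{chaos}]
Let $U$ have law $\nu^\otimes$. Then
\[
\cP_A\nu^\otimes=\E\bigotimes_ip_{b_i^U(U_i)},\qquad(\Phi\nu)^\otimes=\E\bigotimes_ip_{b_i^\nu(U_i)} .
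\]
By \eqref{interp}, and by \eqref{field} at time zero,
\[
W\bigl(\cP_A\nu^\otimes,(\Phi\nu)^\otimes\bigr)\le\ell N^{-1/2}\Bigl(\sum_i\E\|b_i^U-b_i^\nu\|_\infty^2\Bigr)^{1/2}\le C\,r(A).
\]
Apply this to $\Phi^t\nu$ for each $t<n$. The triangle inequality and Theorem \ref{conc}(1) give
\[
W\bigl(\cP_A^n\mu,(\Phi^n\nu)^\otimes\bigr)\le C_1\theta^nW(\mu,\nu^\otimes)+\sum_{t<n}C_1\theta^{n-1-t}\,C\,r(A).
\]
For the last claim, take $\mu=\rho_A$ and let $n\to\infty$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{mf}]
Here $\eta=N^{-1/2}$, and Theorem \ref{suff}(a) applies with $\lambda=0$. Sub-Gaussianity follows from Theorem \ref{conc} for large $N$. For bounded $N$ it follows from Hoeffding's lemma and $\osc g\le\sqrt N\|\nabla g\|_\infty$.

Let $o_j(g)=\max_x\osc\nabla_jg(x)$ and $\bar o(g)=N^{-1}\sum_jo_j(g)$. We have $o_j(g)\le\Lip_j(g)$. Changing one factor of $\Pi_u$ at a time gives $\sum_j\Lip_j(Pg)\le C\sum_jo_j(g)$. It is therefore enough to prove $\bar o(P^ng)\le C\theta^n\bar o(g)$. For bounded $N$ this follows from Doeblin's theorem, so let $N$ be large.

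\textbf{Step 1: a componentwise form of \eqref{iter}.}
In Step 3 of the proof of Lemma \ref{key}, write
\[
\sum_{r\ge2}Z_j^{(r)}=\sum_i\xi_{ij}\Bigl(\prod_{k<i}(1+\xi_{kj})-1\Bigr).
\]
The bracket has $L^2$ norm at most $C\eta$. Integrating first in $x_i$, we see that the $i$-th term contributes at most $C\eta|\alpha_{ij}|o_i(g)$, and $|\alpha_{ij}|\le C/N$. Together with the other two errors in that proof, this bounds the $j$-th component of the error in \eqref{inter} by $C\eta(o_j(g)+\bar o(g))$.

Also, $\osc(M(u)v)_j\le\osc v_j+CN^{-1}\sum_i\osc v_i$, and hence $o_j(Pg)\le C(o_j(g)+\bar o(g))$. So, if $w$ is supported at site $j$ and $|w|=1$, the iteration leading to \eqref{iter} gives
\[
w(\nabla P^Tg(x))\le\sum_i\E_x\|w_i^T\|\,o_i(g)+C_T\eta\bigl(o_j(g)+\bar o(g)\bigr).
\]

\textbf{Step 2: the components of $w^T$.}
Write $w^n=y^n+z^n$, where $y^n$ is supported at $j$ and $y_j^n=w_jQ_j^{X^0}\cdots Q_j^{X^{n-1}}$. Then $|y^n|\le(1-c)^n$, $z^0=0$ and $z^{n+1}=z^nM(X^n)+m^n$. The source $m^n$ depends only on $X^0,\dots,X^n$, and $\|m_i^n\|\le C(1-c)^n/N$ for all $i$.

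Given $X^0,\dots,X^t$, the law of $X^{t+1}$ is a product measure. So \eqref{annealed} applies to the evolution of each source $m^t$. If $N$ is large in terms of $T$, we obtain $\E|z^n|\le Cn^2\theta_0^nN^{-1/2}$ for $n\le T$. By \eqref{wM},
\[
\|z_i^{n+1}\|\le(1-c)\|z_i^n\|+CN^{-1/2}|z^n|+\|m_i^n\|,
\]
and thus $\E\|z_i^T\|\le CT^3\theta_0^T/N$.

Insert this in Step 1, take the supremum over $w$ and $x$, and average over $j$:
\[
\bar o(P^Tg)\le\bigl((1-c)^T+CT^3\theta_0^T+C_TN^{-1/2}\bigr)\,\bar o(g).
\]
The factor is at most $1/2$ for large $T$ and then large $N$. Iterating completes the proof.
\end{proof}

\section{Counterexamples}\label{s6}

In this section $f=0$ and $h(y,z)=h(z)$. Put $\psi(a)=\int h\,dp_a$. Then $\Phi^{n+1}\nu=(p_{a_i^n})_i$, where $a^0=A(\int h\,d\nu_j)_j$ and $a^{n+1}=A\psi(a^n)$, with $\psi$ applied to each coordinate.

\begin{proof}[Proof of Proposition \ref{counter}]
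Let $p(y)=1+\frac12\cos2\pi y$ and $h(z)=\frac\chi{2\pi}(1-4\cos2\pi z)$, so that
\[
\psi(a)=\frac\chi{2\pi}(1-\cos2\pi a).
\]
Since $\sup_{y\ne0}(1-\cos y)/|y|<1$, we can fix $\chi>1$ and $q<1$ such that $|\psi(a)|\le q|a|$ on $\R$. Put
\[
t=\tfrac14-\psi(\tfrac14),\qquad \beta=\int\psi(\eta h(y))\,p(y)\,dy>0 .
\]

Take layers $I_1,I_2,I_3$ of sizes $m,m,k$, with $m\ge k\max(1,t^2/\beta^2)$. The rows of $A$ indexed by $I_1$ vanish. Match $I_2$ bijectively with $I_1$; each row in $I_2$ has the single nonzero entry $\eta$, at the matched site. Each row in $I_3$ has entries $1/k$ on $I_3$, $t/(\beta m)$ on $I_2$, and zero on $I_1$. Each of the three blocks has norm at most one, so $\|A\|\le3$. For large $k$, $\eta(A)=\eta$.

\textbf{Step 1: the self-consistent operator contracts.}
Since $\psi(0)=0$, the vector $a^n$ vanishes on $I_1\cup I_2$ for $n\ge1$. It is constant on $I_3$, where $a^{n+1}=\psi(a^n)$ for $n\ge1$. So this constant is at most $q^{n-2}\chi/\pi$ in absolute value for $n\ge2$. As $|\psi'(a)|\le2\pi\chi|a|$, each step contracts by $1/2$ after a bounded time. The earlier steps are Lipschitz with a constant independent of $\eta$ and $k$, because $\|A\|\le3$. This gives $\mathbf S(0,C_0,1/2)$.

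\textbf{Step 2: the chain does not.}
Start with independent sites. Those in $I_1$ have law $p_0$, those in $I_2$ have law $\int p_{\eta h(y)}\,p(y)\,dy$, and those in $I_3$ have law $p_a$. At every time the sites of $I_2$ are i.i.d., and $h$ has mean $\beta$ on them.

Let $g=k^{-1}\sum_{i\in I_3}h(x_i)$ and $\Psi=t+\psi$. By the law of large numbers and induction on $n$, $g(X^n)\to\psi(\Psi^n(a))$ in probability as $k\to\infty$. We have $\|\nabla g\|_\infty=k^{-1/2}\osc h$. If $\mathbf G(0,C,\theta)$ held along the sequence, \eqref{interp} would make $\psi\circ\Psi^n$ Lipschitz with constant $C\theta^n\ell\osc h$. But $\Psi(\frac14)=\frac14$, and the derivative of $\psi\circ\Psi^n$ at $\frac14$ is $\chi^{n+1}$, which tends to infinity.
\end{proof}

\begin{remark}
The number $1$ on the right of \eqref{gamma} cannot be increased. Take $p=1+(1-c)\cos2\pi y$. Let $h$ be odd and continuous, with $\osc h=H<1/\ell$, and close in $L^1$ to $\frac H2\operatorname{sign}(\sin2\pi z)$. Then $\cP$ is $\ell H$-Lipschitz, hence stable. Also $\psi$ is odd, and $\psi'(0)$ is close to $2(1-c)H=\ell H$.

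Let $A=J+\lambda N^{-1}\sigma\sigma^{\mathsf T}$, where $\sigma\in\{\pm1\}^N$ has sum zero. If $\lambda\psi'(0)>1$, the equation $x=\lambda\psi(x)$ has a nonzero solution. The fields $0$ and $x\sigma$ then give two fixed points of $\Phi$, so $\mathbf S$ fails. Letting $c\to1$, this happens with $\gamma$ arbitrarily close to $1$.
\end{remark}

\begin{remark}\label{forced}
Let $A=J+\beta O$, where $O$ is an orthogonal matrix with entries $\pm N^{-1/2}$ and $\beta>0$ is small and fixed. Its absolute row and column sums are at least $\beta\sqrt N-1$. Let $h$ be smooth and small, with $h(0)=0\ne h'(0)$. Theorem \ref{suff}(a) applies for large $N$.

First, $W$ cannot be replaced by $W_N^1$ in Theorem \ref{conc}. The Dirac masses at $0$ and at $(t\operatorname{sign}A_{1j})_j$ are at $W_N^1$-distance at most $t$. The corresponding values of $a_1$ differ by $th'(0)\sum_j|A_{1j}|+o(t)$ as $t\to0$. If $p$ is not constant, testing against a function of $x_1$ shows that the $W_N^1$-Lipschitz constant of $\cP_A$ is at least of order $\sqrt N$.

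Second, the gradient estimate can fail if $p$ is only of bounded variation. Let $\varphi=\frac12\operatorname{sign}(\sin2\pi y)$, $p=1+\varphi$ and $g=N^{-1/2}\sum_i\varphi(x_i)$, so that $|\nabla g|=1$. Since $\int\varphi\,dp_a=\frac14-|a|$ for $|a|\le\frac12$, we get $|\nabla Pg|(0)\ge\|h\|_\infty(\beta\sqrt N-1)$ for large $N$. Continuous approximations of $\varphi$ in $g$ give the same growth.
\end{remark}

\end{document}
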